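\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate,cite,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\reals{\mathbb{R}}
\def\Ical{\mathcal I}
\def\Pcal{\mathcal P}
\def\Bcal{\mathcal B}
\def\Ycal{\mathcal Y}
\DeclareMathOperator{\ri}{ri}

\title{Efficiency of Coordinated Trading:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the electricity market of Qin, Rajagopal and Varaiya, participants
propose balanced contingent trades and a system operator (SO) scales
them down to meet linear network constraints. Their main theorem
assumes concave utilities, that only trades worth at least
$\epsilon>0$ are arranged, and that every such trade is eventually
arranged. It concludes that the limiting welfare is within $\epsilon$
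of the optimum. This note proves the theorem in three short steps.
Concavity makes the curtailment factors summable, so the trading state
converges and all late trades are curtailed. A welfare gap above
$\epsilon$ would leave one fixed worthwhile trade available forever
without curtailment, a contradiction. The assumption of eventual
arrangement is needed only for such permanently available trades. A
two-bus example shows that it cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Coordinated multilateral trading divides the work of an electricity
market in two. The SO protects the network by curtailing trades that
would overload a line, and the participants look for gains from trade.
The case for this design is that the division costs almost nothing in
welfare. For markets with uncertainty this is the efficiency theorem
of Qin, Rajagopal and Varaiya \cite[Theorem~1]{QRV}.

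The difficulty in proving it is that a trade is valued before it is
curtailed. A trade worth $\epsilon$ to its proposers may deliver an
arbitrarily small part of that value, so trading can go on forever
with vanishing progress. The proof given here makes use of this
behavior. The steps shrink so fast that the state converges, and the
limit tells us which trade the participants must have overlooked.

\subsection{Contributions and Organization}

Sections~\ref{sec:form} and~\ref{sec:trading} recall the model and the
trading process. Section~\ref{sec:eff} states the theorem, with the
bound $\epsilon$ of \cite{QRV} and the additional conclusion that the
states themselves converge. It also makes precise the assumption,
given in words in \cite{QRV}, that worthwhile trades are eventually
arranged. Section~\ref{sec:eg} shows that the bound fails without this
assumption. The whole proof is in Appendix~\ref{app:proof}. It uses no
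general convergence theorem, optimality conditions or
differentiability. Its only outside inputs are the two elementary facts
in Section~\ref{sec:notation}.

\subsection{Related Literature}

The trading process and its efficiency in a deterministic market are
due to Wu and Varaiya \cite{WV}, whose analysis is a chain of lemmas
that draws on the Kuhn--Tucker conditions. The proof in
\cite[Appendix~A]{QRV} writes the process as a composite point-to-set
map and appeals to Zangwill's global convergence theorem
\cite{Zangwill}. It checks feasibility, ascent, and closedness of the
map. The easy feasibility and ascent arguments are kept here, the
latter in quantitative form. Zangwill's theorem and the closedness
argument, which make up most of that proof, are removed. In fact the
map need not be closed (Section~\ref{sec:eg}), so the present proof
also fills a gap.

The ingredients have precedents. Deducing convergence of iterates from
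an improvement proportional to the step length is a standard device;
see e.g.\ \cite{AMA}. Relative interiors are used to control steps
near an accumulation point in the analysis of randomized feasible
direction methods \cite{GH}. The requirement that a permanently
available action be eventually taken is known in the theory of
concurrent programs as justice, or weak fairness \cite{LPS}. The
example is an instance of the classical jamming of feasible direction
methods \cite{Zangwill,Wolfe}. What this note adds is their combination
into a direct proof.

\subsection{Notation}\label{sec:notation}

Write $[N]=\{1,\dots,N\}$. The relative interior $\ri C$ of a convex
set $C$ in a Euclidean space is its interior within its affine hull.
For nonempty $C$ the following facts hold
\cite[Theorems 6.1, 6.2 and 10.1]{Rock}.
\begin{enumerate}[(F1)]
\item The set $\ri C$ is nonempty, and $(1-t)w+tc\in\ri C$ whenever
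$w\in C$, $c\in\ri C$ and $0<t\le1$.
\item A real-valued concave function on $C$ is continuous on $\ri C$.
\end{enumerate}

\section{Formulation}\label{sec:form}

The model is that of \cite{QRV}.

\subsection{Network and Uncertainty Model}

There are $N$ buses and $S$ scenarios, with probabilities
$\mathbb P(s)$. In each scenario the nodal injections
$x_s\in\reals^N$ must sum to zero and satisfy finitely many line
constraints $Hx_s\le\bar f$.

\subsection{Participant Model}

The set $\Ical$ of participants is finite, and $\Ical_n$ consists of
those at bus $n$. Participant $i$ has a plan
$y_i=(y_{i,s})_{s\in[S]}$ in a local set $\Pcal_i$. For a real-time
participant $\Pcal_i$ is a compact box. For a day-ahead participant it
is the part of such a box on which $y_{i,s}$ does not depend on $s$.
The nodal injections are $x_{n,s}=\sum_{i\in\Ical_n}y_{i,s}$. Utility
in scenario $s$ is money received plus a concave function
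$\tilde u_{i,s}(y_{i,s})$.

\subsection{Efficiency Benchmark}

Payments between participants cancel, so social welfare is the concave
function
\begin{equation}
U(y)=\sum_{i\in\Ical}\sum_{s\in[S]}
\mathbb P(s)\,\tilde u_{i,s}(y_{i,s}).
\end{equation}
Stack the line constraints of all scenarios into one system $Dy\le d$
with rows $D_\ell$, and set
\begin{align}
\Bcal&=\Big\{y\in\prod_{i\in\Ical}\Pcal_i:
 \sum_{i\in\Ical}y_{i,s}=0,\ s\in[S]\Big\},\\
\Ycal&=\{y\in\Bcal: Dy\le d\}.
\end{align}
Thus $\Bcal$ holds the balanced, locally feasible plans, and $\Ycal$
those that the network can also carry. Both sets are compact and
convex. The benchmark is the finite number
\begin{equation}
U^\star=\sup_{y\in\Ycal}U(y).
\end{equation}

\section{Trading Process}\label{sec:trading}

Fix $\epsilon>0$.

\begin{definition}[Trades]
A \emph{trade} at $y\in\Ycal$ is a vector $p$ with
$y+p\in\Bcal$.\footnote{Local constraints apply to the accumulated plan
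$y_i+p_i$, as in the proof and the example in \cite{QRV}. The trading
group is $\{i:p_i\ne0\}$.} It is
\begin{itemize}
\item \emph{$\epsilon$-worthy} if $U(y+p)-U(y)\ge\epsilon$;
\item a \emph{feasible direction} (FD) trade if $D_\ell p\le0$ for
every $\ell$ with $D_\ell y=d_\ell$;
\item \emph{feasible} if $y+p\in\Ycal$.
\end{itemize}
\end{definition}

Every feasible trade is an FD trade. The \emph{$\epsilon$-trading
process} runs as follows.
\begin{enumerate}[Step 1.]
\item \emph{Initialization.} Take any $y^0\in\Ycal$ and $k=0$.
\item \emph{Announcement.} The SO publishes the line constraints that
bind at $y^k$.
\item \emph{Trading.} Some group arranges an $\epsilon$-worthy FD
trade $p^k$ at $y^k$. If none is found, the process stops.
\item \emph{Curtailment.} The SO accepts the fraction
\begin{equation}\label{eq:gamma}
\gamma^k=\max\{\gamma\in[0,1]:D(y^k+\gamma p^k)\le d\}.
\end{equation}
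\item \emph{Update.} Set $y^{k+1}=y^k+\gamma^kp^k$, increase $k$ by
one, and return to Step~2.
\end{enumerate}
If the process stops at step $K$, put $y^k=y^K$, $p^k=0$ and
$\gamma^k=0$ for all $k\ge K$. Finite and infinite runs can then be
treated together.

\section{Economic Efficiency}\label{sec:eff}

The theorem in \cite{QRV} makes three behavioral assumptions. Trades
that are not $\epsilon$-worthy are never arranged, and participants
carry out the worthy trades they find. These two are built into
Step~3. The third is that every $\epsilon$-worthy trade is eventually
found and arranged. A trade may lose its worth or its feasibility as
the state moves, so we invoke this assumption only for trades that
never lose either.

\begin{theorem}[Efficiency]\label{thm:main}
In the model of Section~\ref{sec:form}, the $\epsilon$-trading process
is well-defined: every state lies in $\Ycal$, and every arranged trade
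has $\gamma^k>0$ and strictly raises welfare. Both $y^k$ and $U(y^k)$
converge. Suppose that worthy trades are eventually arranged, in the
following sense:
\begin{enumerate}
\item[(E)] for every $K$ and $p$, if $p$ is a feasible
$\epsilon$-worthy trade at $y^k$ for all $k\ge K$, then $p$ is
arranged at some step $k\ge K$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
U^\star-\lim_{k\to\infty}U(y^k)\le\epsilon.
\end{equation}
\end{theorem}

\begin{remark}[Strength of the assumption]
Condition (E) asks nothing about trades that are only temporarily or
intermittently worthy, or that would be curtailed, and it sets no
deadline. Readings of the assumption in \cite{QRV} that do make such
demands imply (E), so Theorem~\ref{thm:main} covers them. There is
essentially no room to assume less. On a run whose limiting gap is
below $\epsilon$, no feasible $\epsilon$-worthy trade exists at late
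states, and (E) holds vacuously. Hence any assumption that
guarantees~\eqref{eq:main} implies (E), except possibly on runs whose
gap is exactly $\epsilon$.
\end{remark}

\begin{remark}[Generality]
The proof uses only that $\Bcal$ is compact and convex, that $D$ has
finitely many rows, and that $U$ is real-valued and concave on $\Bcal$
with $U^\star<\infty$. It therefore applies unchanged to arbitrary
compact convex local sets, scenario-dependent networks and subjective
probabilities. The nonempty interior assumed in \cite{QRV} is not
needed.
\end{remark}

\section{Example}\label{sec:eg}

This section is not used in the proof. It shows that one cannot
replace (E) by the requirement that \emph{some} $\epsilon$-worthy FD
trade be arranged whenever one exists.

Take two buses joined by a line of capacity $1$, three equally likely
scenarios, and two real-time participants.
\begin{itemize}
\item A generator at bus 1 supplies up to $3$ units at no cost.
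\item A load at bus 2 takes up to $3$ units, with benefit $3$ per unit.
\end{itemize}
Identify a balanced plan with its line flows $v=(v_1,v_2,v_3)$ in the
three scenarios. Then $\Bcal=[0,3]^3$, $\Ycal=[0,1]^3$,
$U(v)=v_1+v_2+v_3$ and $U^\star=3$. Let $\epsilon=1/2$ and consider
the run in Table~\ref{t:jam}, which starts at $v^0=(1,0,0)$.

\begin{table}[hbt]
\caption{A run that violates (E).}\label{t:jam}
\centering
\begin{tabular}{l|ccc}\toprule
Step & State $v^k$ & Trade $p^k$ & $\gamma^k$\\ \midrule
$k$ even & $(1,\,1-2^{-k},\,0)$ & $(-1,2,0)$ & $2^{-k-1}$\\
$k$ odd  & $(1-2^{-k},\,1,\,0)$ & $(2,-1,0)$ & $2^{-k-1}$\\
\bottomrule
\end{tabular}
\end{table}

At each step $v^k+p^k\in\Bcal$, the trade is worth $1$, and it relieves
the only binding line constraint. It is therefore an $\epsilon$-worthy
FD trade. It adds $2$ units of flow in a scenario with slack $2^{-k}$,
so $\gamma^k=2^{-k-1}$, which produces the next state in the table.
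The states tend to $\bar v=(1,1,0)$, and the limiting gap is
$1>\epsilon$. Condition (E) fails because the trade $(0,0,1)$ is
always feasible and worth $1$, but is never arranged.

The convergence lemma in \cite[Appendix~A]{QRV}
asserts~\eqref{eq:main} for every sequence of $\epsilon$-worthy FD
trades. In the coordinates $v$ this run meets its hypotheses, so that
lemma needs an assumption such as (E). The step that fails is
closedness of the update map. The pairs $(v^k,v^{k+1})$ tend to
$(\bar v,\bar v)$, yet $\bar v$ cannot follow itself, since each trade
strictly raises welfare. The efficiency theorem of \cite{QRV} does
assume eventual arrangement, and the example does not contradict it.

\section{Concluding remarks and open questions}

Efficiency of coordinated trading follows from the summability of the
curtailment factors and the construction of one trade. The theorem
gives no rate, because (E) allows arbitrary delays. The example also
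shows that it is not enough for every group to meet often, since there
the only possible group trades at every step. It would be useful to
know which decentralized rules for choosing trades guarantee (E), and
how quickly they close the welfare gap.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{IEEEproof}
\textbf{($a$)} \emph{The process is well-defined.}

Let $p^k$ be arranged at $y^k\in\Ycal$. It adds no load to the binding
line constraints, and the finitely many others have slack, so
$\gamma^k>0$. The point $y^{k+1}$ lies between $y^k$ and $y^k+p^k$,
hence in $\Bcal$, and by~\eqref{eq:gamma} it lies in $\Ycal$.

\smallskip
\noindent\textbf{($b$)} \emph{The curtailment factors are summable.}

Since $U$ is concave and arranged trades are $\epsilon$-worthy,
\begin{equation}
U(y^{k+1})-U(y^k)\ge\gamma^k\big[U(y^k+p^k)-U(y^k)\big]
\ge\epsilon\gamma^k.
\end{equation}
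So $U(y^k)$ is nondecreasing with a limit $\bar U\le U^\star$, and
$\sum_k\gamma^k<\infty$. The vectors $p^k$ are bounded, being
differences of points of $\Bcal$. Therefore
$y^k=y^0+\sum_{j<k}\gamma^jp^j$ converges to some $\bar y\in\Ycal$.

\smallskip
\noindent\textbf{($c$)} \emph{The gap is at most $\epsilon$.}

Otherwise some $z\in\Ycal$ has $U(z)>\bar U+\epsilon$. Moving $z$
slightly toward a point of $\ri\Ycal$ preserves this inequality by
concavity, so by (F1) we may take $z\in\ri\Ycal$. Put
\begin{equation}
p=z-\bar y.
\end{equation}
The points $y^k+p=z+(y^k-\bar y)$ lie in the affine hull of $\Ycal$
and tend to $z$. By (F2) and ($b$), there is thus a $K$ such that for
all $k\ge K$,
\begin{equation}
y^k+p\in\ri\Ycal,\quad U(y^k+p)>\bar U+\epsilon,\quad \gamma^k<1.
\end{equation}
As $\bar U\ge U(y^k)$, the first two conditions make $p$ a feasible
$\epsilon$-worthy trade at $y^k$ for all $k\ge K$. By (E) it is
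arranged at some step $k\ge K$. Being feasible, it is accepted with
$\gamma^k=1$, which contradicts the third condition.
\end{IEEEproof}

\end{document}
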